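# Sharp step-size limits for variance reduction in decentralized general convex optimization

Claude

*Autonomous unpublished manuscript*

*Abstract*— **GT-SAGA combines gradient tracking over $n$ nodes with a table of $m$ stale gradients at each node. Its known guarantee for general convex problems restricts the step-size by a term that couples $m$ with the network. This paper asks whether such a coupling is real, and shows that it is. For convex local costs with $L$-smooth components, the largest step-size that is safe for every symmetric positive semidefinite weight matrix is $\Theta(m^{-4/7}/L)$, although order $m^{-1/2}/L$ is safe both with exact averaging and for an isolated node. On a fixed network, with $m$ above an explicit bound, we determine the largest safe step-size up to absolute constants. Until it meets the centralized value, it scales as $m^{-1/3}$ on expanders and as $m^{-2/5}$ on rings. On transitive networks, the same quantity limits the $\mathcal O(1/K)$ guarantee even when all components are convex.**

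## I. Introduction

Decentralized empirical risk minimization has two sources of error: a node sees only its own data, and it samples only one data point at a time. **GT-SAGA** removes the first by gradient tracking and the second by variance reduction. Both devices have memory. The tracker forgets at a speed set by the network, while the gradient table forgets in about $m$ iterations, where $m$ is the local sample size.

Xin, Das, Kar, and Khan [1] proved an $\mathcal O(1/K)$ rate for **GT-SAGA** with convex local costs. Their step-size rule contains the term $(1-\lambda^2)^{3/4}/(\lambda m)^{1/2}$, where $1-\lambda$ is the spectral gap. This term involves both memories and does not improve as nodes are added. It comes from bounds designed for nonconvex problems, so one might expect it to disappear in a sharper analysis.

We therefore ask whether the tracker and the table can destabilize each other on a convex problem, and at what step-size. Our contributions are as follows.

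(i) The largest topology-independent step-size is $\Theta(m^{-4/7}/L)$. The obstruction is a resonance between the tracker and the table.

(ii) On a given network with enough local data, the largest safe step-size is determined by one scalar equation in the spectrum of the weight matrix. The obstruction is a drift created by the disagreement between nodes.

(iii) For symmetric positive semidefinite weights, we improve all three terms in the leading factor of [1]. On transitive expanders the factor becomes $m^{1/3}+\sqrt{m/n}$, and no constant step-size does better, even with convex components.

**Related Work:** **GT-SAGA** builds on SAGA [3] and gradient tracking [4], [5]. It was analyzed for strongly convex problems in [6] and for nonconvex problems in [2]. Sharper and accelerated strongly convex rates for related methods appear in [8]. With exact gradients and suitable symmetric weights, tracking admits network-independent step-sizes; see [7], whose primal-dual viewpoint we use. For convex sums of nonconvex functions, step-sizes of order $m^{-1/2}$ are known for centralized SVRG [9]. The decentralized extension [10] uses several communication rounds per iteration, which suppresses the interaction studied here.

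For gradient noise of bounded variance, refined topology dependence is obtained in [11]–[14]. In particular, [12] computes the impulse response of gradient tracking and proves matching lower bounds, and our quantity $1/\mu(a)$ is a variant of the effective number of neighbors of [14]. In our setting the noise level is generated by the past motion of the iterates, and the issue is the stability of that loop. Two further ideas are borrowed. Comparing an iterate with an average of its past is the multiplier technique of Zames and Falb [17]. Using a piecewise quadratic to turn noise into bias comes from lower bounds for local SGD [15], [16].

**Notation:** We write $|\cdot|$ for the Euclidean norm. For vectors stacked over nodes, $\langle x,y\rangle=\frac1n\sum_i\langle x_i,y_i\rangle$, $|x|^2=\langle x,x\rangle$, and $\bar x=\frac1n\sum_ix_i$. Matrices of size $n\times n$ act blockwise, and $J=\mathbf 1\mathbf 1^\top/n$. We put $t_\pm=\max\{\pm t,0\}$ and $\beta=1/m$. The symbols $\lesssim,\asymp,O(\cdot)$ hide absolute constants. The samples drawn before iteration $k$ generate $\mathcal F^k$. A sequence is *adapted* if its $k$-th term is $\mathcal F^k$-measurable. It is *centered* if that term is $\mathcal F^{k+1}$-measurable with zero mean given $\mathcal F^k$.

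Section II states the problem and Section III the results. Section IV proves convergence, Section V proves the lower bounds, and Section VI concludes.

## II. Problem Formulation

A connected undirected network of $n$ nodes solves

$$\min_{x\in\mathbb R^p}F(x):=\frac1n\sum_{i=1}^nf_i(x),\qquad f_i:=\frac1m\sum_{j=1}^mf_{ij},$$

where only node $i$ can evaluate the gradients of the components $f_{ij}$. The nodes communicate through a weight matrix $W=(w_{ir})$ supported on the network.

## III. GT-SAGA Algorithm and Main Results

We study the algorithm as stated in [1].

> **Algorithm 1: GT-SAGA at node $i$**
>
> Initialize $x_i^0=z_{ij}^0=\bar x^0$ for all $j$, and $y_i^0=g_i^{-1}=0$. For $k=0,1,\dots$:
>
> 1. Draw $\tau=\tau_i^k$ and $s_i^k$ uniformly from $\{1,\dots,m\}$, all draws being independent.
> 2. $g_i^k=\nabla f_{i\tau}(x_i^k)-\nabla f_{i\tau}(z_{i\tau}^k)+\frac1m\sum_j\nabla f_{ij}(z_{ij}^k)$.
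> 3. $y_i^{k+1}=\sum_rw_{ir}(y_r^k+g_r^k-g_r^{k-1})$.
> 4. $x_i^{k+1}=\sum_rw_{ir}(x_r^k-\alpha y_r^{k+1})$.
> 5. Set $z_{ij}^{k+1}=x_i^k$ for $j=s_i^k$, and keep the other entries.

**Assumption 1.** *Each $f_{ij}$ is $L$-smooth, each $f_i$ is convex, and $F$ attains its minimum $F^*$ at some $x^*$.*

This is the class covered by the proof in [1], which never uses convexity of individual components. Theorem 4 treats convex components.

**Assumption 2.** *$W$ is symmetric and doubly stochastic, with eigenvalues $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_n\ge0$.*

This is narrower than the assumption in [1], which allows directed networks. As in [1], we measure performance by the cumulative gap

$$\mathcal R_K:=\sum_{k<K}\mathbb E[F(\bar x^k)-F^*].$$

The time-averaged iterate has expected gap at most $\mathcal R_K/K$. We call $\alpha$ *safe* for $(W,m)$ if $\mathcal R_\infty<\infty$ for every problem satisfying Assumption 1 and every $\bar x^0$. Let $\alpha^*(W,m)$ be the supremum of the safe step-sizes.

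Put $\Lambda=I-W$, $\Gamma=1/(1-\lambda_2)$, and $\zeta^2=\frac1n\sum_i|\nabla f_i(x^*)|^2$. For $a>0$ define

$$M=aW^4(aI+\Lambda)^{-1},\qquad \mu(a)=\tfrac1n\operatorname{tr}M,\qquad \mu_{\max}(a)=\max_iM_{ii},$$

$$T(a)=m+\max_{l\ge2}\min\Big\{m^2(1-\lambda_l),\ \frac a{(1-\lambda_l)^2}\Big\}.$$

For $n=1$, set $\Gamma=1$ and $T=m$. We call $W$ *transitive* if the node permutations preserving it act transitively. Set $\nu=1$ in that case and $\nu=n$ otherwise. Then $\mu$ is nondecreasing, and $1/n\le\mu\le\mu_{\max}\le\min\{1,\nu\mu\}$. Finally, let

$$a_\star:=\max\{a\in(0,1]:\ a^2m\,\mu(a)\le1\}.$$

Both assumptions are in force throughout, and $c,c',C$ denote positive absolute constants.

**Theorem 1 (Convergence).** *If $a=\alpha L$ satisfies*

$$a+a^2\mu(a)T(a)+a^2\mu_{\max}(a)\min\{\Gamma,T(a)\}\le c,\tag{1}$$

*then*

$$\mathcal R_\infty\lesssim\Big(\frac1\alpha+L\Gamma\Big)\big(|\bar x^0-x^*|^2+\alpha^2\Gamma^2\zeta^2\big).$$

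**Theorem 2 (Topology-Independent Step-Size).** *With the infimum taken over all $n$ and $W$,*

$$\inf_W\alpha^*(W,m)\asymp\frac1{Lm^{4/7}}.$$

*Specifically, (1) holds for every $W$ if $\alpha L\le c'm^{-4/7}$. For every $m$ there is a two-node $W$ such that, whenever $\alpha L\ge Cm^{-4/7}$, $\mathcal R_K$ grows exponentially on some quadratic problem with $F$ strongly convex and $\zeta=0$.*

**Theorem 3 (Step-Size on a Given Network).** *Let $m\ge C\nu\Gamma$. Whenever $\alpha L\ge Ca_\star$, the expected gap grows exponentially on some problem with strongly convex $f_i$. For transitive $W$, all nodes can be given the same data. If also $m\ge a_\star\Gamma^2$, then*

$$\alpha^*(W,m)\asymp a_\star/L.$$

**Theorem 4 (Convex Components).** *Let $W$ be transitive. For every $m$ and $\alpha$, there are convex $L$-smooth components, the same at all nodes, and a point $\bar x^0\ne x^*$ such that $\mathcal R_\infty\gtrsim L|\bar x^0-x^*|^2/a_\star$.*

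Several consequences follow.

- **Comparison with [1].** We have $\mu(a)\le1/n+a\lambda_2^4\Gamma$ and $T(a)\le m+a\Gamma^2$. Hence (1) allows
$$\frac1{\alpha L}\asymp\max\big\{(m\Gamma)^{1/3},\ \Gamma,\ (m/n)^{1/2}\big\},$$
and then $\mathcal R_\infty\lesssim|\bar x^0-x^*|^2/\alpha+\alpha\Gamma^2\zeta^2$. The corresponding factor in [1] is $\max\{m^{1/2}\Gamma^{3/4},\Gamma^2,m^{2/3}n^{-1/3}\}$.

- **A weak link can be worse than none.** By Theorem 1, a step-size of order $m^{-1/2}/L$ is safe for $W=J$, and for an isolated node on its own cost. By Theorem 2, it is unsafe for two weakly coupled nodes when $m$ is large.

- **Sharpness of the rate.** Suppose $W$ is transitive, $a_\star\Gamma\lesssim1$, and $\zeta\lesssim L|\bar x^0-x^*|$. Theorems 1 and 4 then match, with or without convex components.

- **The onset of topology independence.** If all $w_{ii}\ge\frac12$, then $\operatorname{tr}W^4\ge n/16$, so $\mu(a)\asymp1/n+a$ on expanders ($\Gamma\asymp1$). For the lazy simple walk on the $D$-dimensional torus, the eigenvalues of $\Lambda$ are of order $|j|^2n^{-2/D}$, with $j\in\mathbb Z^D$ and $|j|_\infty\le n^{1/D}/2$. Summation gives $\mu(a)\asymp1/n+\sqrt a$ for $D=1$, and $\mu(a)\asymp1/n+a\log(2+\min\{n,1/a\})$ for $D=2$. Theorem 3 then yields the following table.

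| Network | Valid for | Order of $L\alpha^*$ | Centralized order from |
|---|---|---|---|
| $W=J$ | $m\ge C$ | $\min\{1,\sqrt{n/m}\}$ | always |
| Lazy expander | $m\ge C\nu$ | $\min\{m^{-1/3},\sqrt{n/m}\}$ | $m\asymp n^3$ |
| 2D torus | $m\ge Cn^{3/2}$ | $\min\{(m\log n)^{-1/3},\sqrt{n/m}\}$ | $m\asymp n^3\log^2n$ |
| Ring | $m\ge Cn^3$ | $\min\{m^{-2/5},\sqrt{n/m}\}$ | $m\asymp n^5$ |

For the ring and the torus, these sample sizes have the same order as the transient-time upper bounds for decentralized SGD in [13].

## IV. Convergence Analysis

Multiplying all components by a constant has the same effect as multiplying the step-size by it. We therefore take $L=1$ and $\alpha=a\le1/8$. For a horizon $K$ and random sequences $X,Y$, put

$$[X,Y]=\sum_{k<K}\theta^k\,\mathbb E\langle X^k,Y^k\rangle,\qquad\|X\|^2=[X,X],$$

where $\theta=1$ unless stated otherwise. These sums are finite because there are finitely many sample paths.

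We use three standard facts, valid for all $\theta\in(0,1]$.

- Causal convolution with a kernel $(h_t)$ multiplies $\|\cdot\|$ by at most $\sum|h_t|$.
- On centered sequences, it multiplies $\|\cdot\|$ by at most $(\sum h_t^2)^{1/2}$.
- The errors $\xi_i^k=g_i^k-\nabla f_i(x_i^k)$ are centered and conditionally independent across nodes. Thus $[\xi,A\xi]=\frac1n\sum_iA_{ii}\|\xi_i\|^2$ for any matrix $A$.

A *mode* is an eigenspace of $W$. Its eigenvalue is denoted by $w$, and $\ell=1-w$.

### A. Descent Inequality for Gradient Tracking

With $\phi^k=x^k-ay^{k+1}$ and $q^0=0$, Algorithm 1 reads

$$\phi^k=W(x^k-ag^k)-\Lambda q^k,\qquad x^{k+1}=W\phi^k,\qquad q^{k+1}=q^k+\Lambda\phi^k.\tag{2}$$

Indeed, induction gives $\Lambda q^k=aW(y^k-g^{k-1})-\Lambda x^k$. Eliminating $q$ gives $x^{k+2}-2Wx^{k+1}+W^2x^k=-aW^2(g^{k+1}-g^k)$. Hence, for $x^0=Jx^0$ and any $q^0$,

$$x^k=x^0-kW^k\Lambda q^0-a\sum_{t<k}H_tg^{k-1-t},\qquad H_t=W^{t+1}(W-t\Lambda).\tag{3}$$

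On a mode, $H_t=w^2(w^t-t\ell w^{t-1})$ and $\sum_tH_t\mathsf z^t=w^2(1-\mathsf z)/(1-w\mathsf z)^2$. Consequently,

$$|H_t|\le w^2,\quad\sum_t|H_t|\le\frac{2w^2}\ell,\quad\sum_tH_t^2\le\frac{2w^4}\ell,\quad H_t\ge\frac{w^2}2\ \text{ if }t\ell\le\tfrac14.\tag{4}$$

We separate out the noise that the network removes quickly. Let $P$ project onto the modes with $\ell\le a$. For an input $g=d+\xi$, let $(\tilde x,\tilde q)$ solve (2) from the same initial state with input $\tilde g=d+P\xi$. Put

$$r=x-\tilde x,\qquad\psi^k=\tilde x^k-a\tilde g^k-\tilde x^{k+1},\qquad B=|x^0|^2+|q^0|^2+a^2[\xi,M\xi].$$

**Lemma 1 (Descent).** *Let $x^0=Jx^0$, let $\xi$ be centered, and let $d$ be adapted with $\langle x^k,d^k\rangle\ge|d^k|^2$. Then each of*

$$a^2\|P\xi\|^2,\quad a\|r\|^2,\quad a[x,d],\quad a\|d\|^2,\quad\|\psi\|^2,\quad\sum_{k\le K}\mathbb E\langle\tilde x^k,\Lambda\tilde x^k\rangle,\quad\max_{k\le K}\mathbb E\big(|\tilde x^k|^2+|\tilde q^k|^2\big)$$

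*is $O(B)$.*

*Proof:* The first bound follows from $P\preceq4M$. The sequence $r$ is the response (3) to the input $(I-P)\xi$ from the zero state. The second bound thus follows from (4), since $2aw^4/\ell\le4M$ on modes with $\ell>a$.

Expanding (2) on each mode gives the identity

$$|\tilde x^{k+1}|^2+|\tilde q^{k+1}|^2+|\psi^k|^2+\langle\tilde\phi^k,\Lambda(I+3W)\tilde\phi^k\rangle=|\tilde x^k-a\tilde g^k|^2+|\tilde q^k|^2.\tag{5}$$

The last term on the left is at least $\langle\tilde x^{k+1},\Lambda\tilde x^{k+1}\rangle$. Using $\tilde x=x-r$ and $2\langle r,d\rangle\le2|r|^2+\frac12|d|^2$, we obtain

$$\mathbb E|\tilde x^k-a\tilde g^k|^2\le\mathbb E\big[|\tilde x^k|^2-a\langle x^k,d^k\rangle+2a|r^k|^2+a^2|P\xi^k|^2\big].$$

Summing (5) over $k$ gives the remaining bounds. □

For the rest of this section, translate so that $x^*=0$, and let $g^*$ stack the vectors $\nabla f_i(0)$. Since $Jg^*=0$, system (2) is unchanged when $g$ is replaced by $g-g^*$ and $q$ by $q+a\Lambda^\dagger Wg^*$. After this replacement, $|q^0|\le a\Gamma\zeta$ and $d_i^k=\nabla f_i(x_i^k)-g_i^*$. Lemma 1 applies by cocoercivity.

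In the normalized inner product, $d^k$ is the gradient at $x^k$ of the nonnegative, convex, $1$-smooth function

$$\Phi(x)=\tfrac1n\textstyle\sum_i\big(f_i(x_i)-f_i(0)-\langle g_i^*,x_i\rangle\big).$$

Since $\Phi(x^k)\le\langle x^k,d^k\rangle$, smoothness gives, for every $e$,

$$\Phi(x^k-e)\le2\langle x^k,d^k\rangle+|e|^2.\tag{6}$$

### B. Variance Bound

Define the moving average $(\mathcal SX)^k=\beta\sum_{t<k}(1-\beta)^tX^{k-1-t}$, which satisfies $\|\mathcal SX\|\le\|X\|$. Put

$$\hat x^k=(1-\beta)^kx^0+(\mathcal Sx)^k,\qquad\Delta=x-\hat x,\qquad Q_i^k=\beta\textstyle\sum_j|x_i^k-z_{ij}^k|^2.$$

**Lemma 2 (Variance).** *We have $\|\xi_i\|^2\le\sum_{k<K}\mathbb EQ_i^k\le14\|\Delta_i\|^2$. The second inequality also holds for each coordinate separately.*

*Proof:* The first inequality follows from smoothness, because a variance is at most a second moment. Let $V^k=\beta\sum_j|\hat x_i^k-z_{ij}^k|^2$, so $V^0=0$. We have $\hat x^{k+1}=\hat x^k+\beta\Delta^k$, and each table entry is refreshed with probability $\beta$. Young's inequality gives

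$$\begin{aligned}\mathbb E[V^{k+1}|\mathcal F^k]&\le\beta|\Delta_i^k|^2+(1-\beta)\big((1+\tfrac\beta2)V^k+(\beta^2+2\beta)|\Delta_i^k|^2\big)\\&\le(1-\tfrac\beta2)V^k+3\beta|\Delta_i^k|^2.\end{aligned}$$

Thus $\sum_{k<K}\mathbb EV^k\le6\|\Delta_i\|^2$. Now use $Q_i^k\le2|\Delta_i^k|^2+2V^k$. □

### C. Staleness Bound with Convexity

The next lemma shows that $T=T(a)$ bounds the joint memory of the table and the tracker.

**Lemma 3 (Staleness).** *We have $\|\Delta\|^2\lesssim(T+1/a)B$.*

*Proof:* Let $b=\mathcal S\tilde x$ and $D=\tilde x-b$. Since $\|\Delta-D\|\le2\|r\|+\sqrt m|x^0|$, it suffices to show $\|D\|^2\lesssim TB$.

Call a mode *low* if $\ell\le\max\{\beta/2,(a\beta^2)^{1/3}\}$, and *high* otherwise. Subscripts denote the corresponding projections. By the definition of $T$,

$$\text{low: }\ \ell\le\tfrac12,\quad m\ell\le\beta T;\qquad\qquad\text{high: }\ 1/\ell\le2m,\quad a/\ell^2\le T.$$

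Note also that $\beta T\ge1$.

*Step 1: High modes.* Lemma 1 gives $\|D_{\rm hi}\|^2\le4\|\tilde x_{\rm hi}\|^2\lesssim mB$. Summing (5) on the high modes alone gives

$$2a[\tilde x_{\rm hi},d]\le|q^0|^2+a^2\|\tilde g\|^2\lesssim B.$$

On a high mode, the kernel from $\tilde g$ to $b$ has generating function

$$-\frac{1-\mathsf z}{1-(1-\beta)\mathsf z}\cdot\frac{a\beta w^2\mathsf z^2}{(1-w\mathsf z)^2}.$$

The coefficients of the first factor have absolute sum $2$. Hence the kernel has absolute sum at most $2a\beta/\ell^2\le2\beta T$. Its sum of squares is at most $4a^2\beta^2/\ell^3$, which is at most $4a(\beta T)^2$ on the range of $P$.

The term $kw^k\ell q^0$ in (3) has absolute sum at most $|q^0|/\ell$, and the kernel of $\mathcal S$ has sum of squares at most $\beta$. Together these bounds give

$$a\|b_{\rm hi}\|^2\lesssim(\beta T)^2\big(a\|d\|^2+a^2\|P\xi\|^2\big)+\beta T|q^0|^2\lesssim(\beta T)^2B.$$

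By Cauchy–Schwarz, $a[D_{\rm hi},d]\lesssim\beta TB$.

*Step 2: Convexity.* We have $\langle x^k-b^k,d^k\rangle\ge-\Phi(b^k)$. Since $\Phi(0)=0$, Jensen's inequality gives $\sum_{k<K}\Phi(b^k)\le\sum_{k<K}\Phi(\tilde x^k)$. By (6),

$$-a[D,d]\le2a[x,d]+a\|r\|^2+a\|r\|\|d\|\lesssim B.$$

Combining this with Step 1 gives $-a[D_{\rm lo},d]\lesssim\beta TB$.

*Step 3: Mixing on low modes.* On the consensus mode, $\psi=0$. On any other low mode, put $\eta=\ell/w\le2\ell$. Then (2) gives

$$\psi^k=2\eta\tilde x^{k+1}+\eta\tilde q^{k+1},\qquad\tilde q^{k+1}-\tilde q^k=\eta\tilde x^{k+1}.$$

Since $D^k=m(b^{k+1}-b^k)$ and $b^0=0$, summation by parts on this mode yields

$$\sum_{k<K}\langle D^k,\psi^k\rangle=2\eta\sum_{k<K}\langle D^k,\tilde x^{k+1}\rangle+m\eta\Big(\langle b^K,\tilde q^K\rangle-\eta\sum_{k<K}\langle b^k,\tilde x^{k+1}\rangle\Big).$$

On each mode, $\|D\|\le2\|\tilde x\|$, $\|b\|\le\|\tilde x\|$, and $m\eta\le2\beta T$. Also, $\mathbb E|b^K|^2\le\max_{k<K}\mathbb E|\tilde x^k|^2$. Summing over modes and using the last two bounds of Lemma 1 gives $|[D_{\rm lo},\psi]|\lesssim\beta TB$.

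*Step 4: Conclusion.* We have $D^{k+1}=(1-\beta)D^k-a\tilde g^k-\psi^k$ and $D^0=x^0$. Projecting, squaring, and summing gives

$$\beta\|D_{\rm lo}\|^2\le|x^0|^2-2(1-\beta)\big(a[D_{\rm lo},d]+[D_{\rm lo},\psi]\big)+2a^2\|\tilde g\|^2+2\|\psi\|^2\lesssim\beta TB.\qquad\square$$

### D. Proof of Theorem 1

Lemma 1 gives $\|x-Jx\|^2\lesssim(\Gamma+1/a)B$. Since $\Delta-J\Delta=(I-\mathcal S)(x-Jx)$, this and Lemma 3 imply

$$\|\Delta-J\Delta\|^2\lesssim(\min\{\Gamma,T\}+1/a)B.$$

By Lemma 2,

$$[\xi,M\xi]\le28\mu\|J\Delta\|^2+28\mu_{\max}\|\Delta-J\Delta\|^2.$$

For small $c$, condition (1) therefore gives $a^2[\xi,M\xi]\le B/2$. Hence $B\le2(|x^0|^2+a^2\Gamma^2\zeta^2)$ for every $K$. Finally, $F(\bar x^k)-F^*=\Phi(Jx^k)$, so (6) gives

$$\mathcal R_K\le2[x,d]+\|x-Jx\|^2\lesssim(1/a+\Gamma)B.\qquad\square$$

The safety claims of Theorems 2 and 3 follow at once. Bounding a minimum by a weighted geometric mean gives $T\le m+a^{1/3}m^{4/3}$, so (1) holds for $a\le c'm^{-4/7}$. Under both hypotheses of Theorem 3 and for $a\le a_\star$, we have $T\le2m$ and $\mu_{\max}\Gamma\le\mu m$. Thus (1) holds for $a\le c'a_\star$.

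## V. Lower Bound Analysis

By scaling, divergence at step-size $a$ on an $O(1)$-smooth problem implies divergence on an $L$-smooth problem whenever $\alpha L\ge Ca$. Moreover, the problem $f_{ij}=Lx^2/2$ diverges exponentially for $\alpha L>2$. We may therefore assume that $m$ is large in Theorem 2, and that $a_\star$ is small in Theorem 3.

The remaining examples are in the plane, with $x=(u,v)$. Superscripts $u,v$ denote coordinates. Let $\sigma_j=(-1)^j$, except that $\sigma_m=0$ when $m$ is odd. The sampled signs $\varsigma_i^k=\sigma_{\tau_i^k}$ are independent and symmetric.

### A. Resonance: Proof of Theorem 2

Let $\delta=m^{-1/7}$ and $a=A\delta^4$, where the absolute constant $A\ge1$ is chosen below. Take two nodes with $\lambda_2=w=1-\delta^6$. With $\delta_1=\delta$ and $\delta_2=-\delta$, set

$$f_{ij}(u,v)=\tfrac12(v+\delta_iu)^2+\tfrac12\sigma_ju^2,\qquad\bar x^0=(1,0).$$

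The components are $3$-smooth, each $f_i$ is convex and minimized at $0$, and $F=\frac12(v^2+\delta^2u^2)$. The parameters make $\bar u$ oscillate, with weak damping, on the time scale $m$ of the table.

The estimator has the form $g_i^k=(v_i^k+\delta_iu_i^k+\chi_i^k)(\delta_i,1)+(\eta_i^k,0)$. Here $\chi_i^k$ is the table average of $z^v+\delta_iz^u$ minus its sampled entry, and

$$\eta_i^k=\varsigma_i^k\big(u_i^k-z^{u,k}_{i\tau_i^k}\big)+\beta\textstyle\sum_j\sigma_jz_{ij}^{u,k}.$$

Both sequences are centered. In this subsection, $\Delta_i$ and $Q_i$ refer to the $u$-coordinate.

*Step 1: Staleness creates noise.* Put $Y_i^k=\beta\sum_j\sigma_j^2(\hat u_i^k-z_{ij}^{u,k})$ and $\varrho=\beta\sum_j\sigma_j^2\ge1-\beta$. Then

$$\mathbb E[\varsigma_i^k\eta_i^k|\mathcal F^k]=\varrho\Delta_i^k+Y_i^k.$$

Given $\mathcal F^k$, the variable $Y_i^{k+1}$ has mean $(1-\beta)Y_i^k$ and variance at most $\beta^2Q_i^k$. Since $Y_i^0=0$, Lemma 2 gives $\|Y_i\|^2\le14\beta\|\Delta_i\|^2$. Thus $\|\eta_i\|\ge\frac12\|\Delta_i\|$ for $m\ge100$. By conditional independence,

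$$\|\bar\eta\|^2=\tfrac14\big(\|\eta_1\|^2+\|\eta_2\|^2\big)\ge\tfrac18\|\bar\Delta\|^2.\tag{7}$$

*Step 2: Noise creates staleness.* Let $\check v=(v_1-v_2)/2$, $\check\chi=(\chi_1-\chi_2)/2$, and $\Pi=\check v+\delta\bar u+\check\chi$. By (3),

$$\bar u^{k+1}=\bar u^k-a(\delta\Pi^k+\bar\eta^k),\qquad\check v^k=-a\sum_{t<k}H_t\Pi^{k-1-t},$$

with $H_t$ evaluated at $w$. Solving this linear system shows that $\bar\Delta^k$ is a deterministic term plus $\sum_{t=1}^k(h_t\bar\eta^{k-t}+h_t'\check\chi^{k-t})$. The two kernels have generating functions

$$h=\frac{1-\mathsf z}{1-(1-\beta)\mathsf z}\cdot\frac{-a\mathsf z}{1-\mathsf z+a\delta^2\mathsf z/(1+G)},\qquad h'=\frac{\delta h}{1+G},\qquad G=\frac{aw^2\mathsf z(1-\mathsf z)}{(1-w\mathsf z)^2}.$$

Consider the arc $\mathsf z=e^{-\mathrm i\varphi}$ with $\delta^7\le\varphi\le\delta^7+\delta^8$. Up to factors $1+O(\delta)$, uniformly in $A\ge1$,

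$$1-\mathsf z\approx\mathrm i\delta^7,\qquad1-w\mathsf z\approx\delta^6,\qquad1+G\approx\mathrm ia\delta^{-5},\qquad\frac{a\delta^2\mathsf z}{1+G}\approx-\mathrm i\delta^7.$$

The second denominator of $h$ is therefore $O(\delta^8)$, while the first factor has modulus $2^{-1/2}+O(\delta)$. Also, $\delta/(1+G)$ has argument $-\pi/2+O(\delta)$. Hence, for every real $\vartheta$, on this arc,

$$|h+\vartheta h'|\ge\tfrac12|h|\gtrsim a\delta^{-8}.$$

If the coefficients of the rational function $h+\vartheta h'$ are square summable, it has no pole in the closed unit disc. Parseval's identity then gives

$$\textstyle\sum_t(h_t+\vartheta h_t')^2\gtrsim a^2\delta^{-8}=A^2.$$

Otherwise the sum is infinite. Fix $A$ so that the sum exceeds $16$ for all $\vartheta$.

The sets $\{\vartheta:\sum_{t\le t_1}(h_t+\vartheta h_t')^2\le16\}$, for $t_1\ge1$, are nested and have empty intersection. They are compact because $h_1'=-a\delta\ne0$. So the set is empty for some $t_1$.

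*Step 3: The loop.* Let $S_K=\|\bar\Delta\|^2$ at horizon $K$. Orthogonality of centered terms at different times, together with (7), gives

$$S_{K+t_1}\ge\sum_{k<K}\mathbb E\sum_{t\le t_1}(h_t\bar\eta^k+h_t'\check\chi^k)^2\ge16\|\bar\eta\|^2\ge2S_K.$$

Since $\bar\Delta^1=-a\delta^2\ne0$, the sequence $S_K$ grows exponentially. So does $\mathcal R_K\ge\frac12\delta^2\|\bar u\|^2$, because $\sqrt{S_K}\le2\|\bar u\|+\sqrt m$. □

### B. Auxiliary Results

From here on, $\gamma\le\frac14$ is a sufficiently small absolute constant. Hidden constants do not depend on $\gamma$ until it is fixed at the end of each proof. Let $m\ge2$ and $a\le\gamma^2$, and put

$$\kappa_i^2=aM_{ii},\qquad\kappa^2=a\mu(a)=\tfrac1n\textstyle\sum_i\kappa_i^2,\qquad t_0=\lceil\gamma/a\rceil\le2\gamma/a.$$

The next lemma says that noise of slowly varying amplitude $\omega$ keeps node $i$ at a distance proportional to $\kappa_i|\omega|$ from zero.

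**Lemma 4 (Persistent Fluctuation).** *Let $\theta\in(0,1]$. Suppose that the $v$-coordinate of Algorithm 1 starts at $0$, and that $d_i^k=\partial_vf_i(x_i^k)$ satisfies $v_id_i\ge\max\{d_i^2,v_i^2/4\}$. Let $\omega$ be a real adapted sequence, equal to zero at negative times, and let $U=\|\omega\|$. Assume*

$$\max_{0\le t\le t_0}\|\omega-\omega^{\cdot-t}\|\lesssim\gamma U,\qquad\frac1n\sum_i\kappa_i^2\|\xi_i^v-\varsigma_i\omega\|^2\lesssim\gamma^2\kappa^2U^2.\tag{8}$$

*Then*

$$\frac1n\sum_i\kappa_i\big[\omega_+,|v_i|\big]\ge\kappa^2\Big(\frac{\sqrt\gamma}5\|\omega_+\|^2-O(\gamma)U^2\Big).$$

*Proof:* Apply Lemma 1 to the $v$-coordinate, with zero initial state. A sum with weights $\theta^k$ is a nonnegative combination of unweighted partial sums. Hence, without using (8),

$$\|v\|^2+\|d\|^2\lesssim\tfrac1n\textstyle\sum_i\kappa_i^2\|\xi_i^v\|^2.\tag{9}$$

Under (8), the right side is $O(\kappa^2U^2)$. From (4),

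$$\tfrac\gamma4\,aM\preceq a^2\textstyle\sum_{t<t_0}H_t^2\preceq4aM.\tag{10}$$

For the left inequality, note that at least $\min\{\gamma/a,1/(4\ell)\}$ of the terms have $H_t\ge w^2/2$.

For $k\ge t_0$, use (3) to write $v^k=o^k-\omega^{k-t_0}N^k-E^k$. Here $o^k$ collects the terms with $t\ge t_0$ and is $\mathcal F^{k-t_0}$-measurable, while

$$N^k=a\sum_{t<t_0}H_t\varsigma^{k-1-t},\qquad E^k=a\sum_{t<t_0}H_t\big(d^{k-1-t}+\xi^{v,k-1-t}-\omega^{k-t_0}\varsigma^{k-1-t}\big).$$

Set $E^k=0$ for $k<t_0$. The part of $E$ involving $d$ has norm at most $at_0\|d\|\lesssim\gamma\kappa U$. The other inputs are orthogonal across times and nodes, so (8) and (10) give the same bound for them. Thus $\|E\|\lesssim\gamma\kappa U$.

The variable $N_i^k$ is symmetric and independent of $\mathcal F^{k-t_0}$. Since $\mathbb E\varsigma^2\ge2/3$, (10) gives $\mathbb E(N_i^k)^2\ge\gamma\kappa_i^2/6$. Also, $\mathbb E(N_i^k)^4\le3(\mathbb E(N_i^k)^2)^2$, so Hölder's inequality gives $\mathbb E|N_i^k|\ge\sqrt\gamma\kappa_i/5$. By symmetry,

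$$\mathbb E\big[\,|o_i^k-\omega^{k-t_0}N_i^k|\ \big|\ \mathcal F^{k-t_0}\big]\ge\tfrac15\sqrt\gamma\,\kappa_i|\omega^{k-t_0}|.$$

Multiply by $\theta^k\kappa_i\omega_+^{k-t_0}/n$, take expectations, and sum. This proves the claim with $\omega_+^{\cdot-t_0}$ in place of $\omega_+$. By (8) and (9), removing the delay costs $O(\gamma\kappa^2U^2)$. □

The last two examples have $f_{ij}=f_i+\sigma_juv$ and $\bar x^0=0$. For such problems,

$$\xi_i^k=\varsigma_i^k(v_i^k,u_i^k)+\chi_i^k,\qquad\chi_i^k=\beta\textstyle\sum_j\nabla f_{ij}(z_{ij}^k)-\nabla f_{i\tau_i^k}(z^k_{i\tau_i^k}).$$

Note that $\nabla f_{ij}(0)$ does not depend on $j$, and that $\mathbb E|z_{ij}^k|^2\le\beta\sum_{t<k}\mathbb E|x_i^t|^2$. Hence, in each coordinate separately,

$$\|\chi_i\|^2\le\beta\sum_j\|\nabla f_{ij}(z_{ij})-\nabla f_{ij}(0)\|^2,\qquad\|z_{ij}\|^2\le\beta\min\Big\{K,\frac1{1-\theta}\Big\}\|x_i\|^2.\tag{11}$$

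### C. Noise-Induced Drift: Proof of Theorem 3

Assume $m\ge\gamma^{-6}\nu\Gamma$ and, as we may, $a_\star\le\gamma^6$. Since $\mu$ is continuous and nondecreasing, there is $a\le\gamma^{-2}a_\star\le\gamma^4$ with $a^2m\mu(a)=\gamma^{-4}$. Put $\rho=\gamma^2a\kappa^2$ and $\theta=1-\rho$. Then

$$\beta/\rho=\gamma^2,\qquad\nu\Gamma a\kappa^2\le\gamma^2.\tag{12}$$

Let $f_{ij}=f_i+\sigma_juv$, where

$$f_i(u,v)=\tfrac18\big(v^2+(v-\gamma\kappa_iu)_+^2+(-v-\gamma\kappa_iu)_+^2\big)+\tfrac12\gamma^2\kappa^2(u-1)^2.$$

The components are $2$-smooth, and they do not depend on $i$ when $W$ is transitive. Each $f_i$ is strongly convex. The derivative $\partial_vf_i$ vanishes at $v=0$ and has slope in $[\frac14,\frac34]$ as a function of $v$, as Lemma 4 requires.

Moreover, $-\partial_uf_i=\gamma\kappa_ih_i+\gamma^2\kappa^2(1-u)$, where

$$h_i=\tfrac14\big((v-\gamma\kappa_iu)_++(-v-\gamma\kappa_iu)_+\big)\ge0,\qquad\big|4h_i-|v|\big|\le2\gamma\kappa_i|u|.\tag{13}$$

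Write $h_i^k=h_i(x_i^k)$ and $Z^k=\frac1n\sum_i\kappa_ih_i^k$. The network average obeys

$$\bar u^{k+1}=\theta\bar u^k+\rho+a\gamma Z^k-a\bar\xi^{u,k}.\tag{14}$$

Thus fluctuations of $v$ push $\bar u$ upward. The table lags behind $\bar u$, which in turn enlarges the fluctuations. We show that this feedback dominates the restoring term.

Fix $K\ge3/\rho$, and put $U=\|\bar u\|$, $e=u-Ju$, and $U_1=U+\sqrt\nu\|e\|$.

*Step 1: The nodes agree on $u$.* Since $\kappa_i^2\le\nu\kappa^2$, we have $\frac1n\sum_i\kappa_i^2\|u_i\|^2\le\kappa^2U_1^2$. By (11)–(13),

$$\|\chi_i^v\|\lesssim\gamma(\|u_i\|+\|v_i\|),\qquad\|\xi_i^u\|\lesssim\|v_i\|+(\kappa_i+\kappa)\|u_i\|.$$

As $\kappa_i^2\le a$, (9) gives $\|v\|^2\lesssim\kappa^2U_1^2+a\|v\|^2$. Absorbing the last term, we obtain

$$\|v\|+\|h\|+\|\xi^u\|\lesssim\kappa U_1.$$

By (3) and (4),

$$\|e\|\le2a\Gamma\big(\gamma\sqrt\nu\kappa\|h\|+\gamma^2\kappa^2\|e\|\big)+a\sqrt{2\Gamma}\,\|\xi^u\|.$$

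With (12), this gives $\sqrt\nu\|e\|\lesssim\gamma U_1$. Hence $\sqrt\nu\|e\|\lesssim\gamma U$ and $U_1\le2U$. Since $\xi_i^v-\varsigma_i\bar u=\varsigma_ie_i+\chi_i^v$, the second condition in (8) holds for $\omega=\bar u$.

*Step 2: The average is slow and mostly positive.* By (14), $\mathbb E\bar u^k\ge1-\theta^k$, so $U^2\gtrsim1/\rho$. The constant sequence $1$ therefore has norm $O(U)$. Since $\|Z\|\le\kappa\|h\|$, (14) gives $\|\bar u^{\cdot+1}-\bar u\|\lesssim a\kappa U$. Summing at most $t_0$ increments gives the first condition in (8).

Next, (14) implies $\bar u_-^{k+1}\le|\theta\bar u_-^k+a\bar\xi^{u,k}|$. Thus $\mathbb E(\bar u_-^{k+1})^2\le\mathbb E(\bar u_-^k)^2+a^2\mathbb E(\bar\xi^{u,k})^2$, and

$$\|\bar u_-\|^2\le\frac{a^2}\rho\|\xi^u\|^2\lesssim\frac a{\gamma^2}U^2\le\gamma^2U^2.$$

*Step 3: Growth.* Lemma 4 and (13) now give, for small $\gamma$,

$$[\bar u_+,Z]\ge\kappa^2\big(\tfrac1{20}\sqrt\gamma-O(\gamma)\big)U^2\ge3\gamma\kappa^2U^2.$$

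Let $Y_k=\mathbb E(\bar u_+^k)^2$. Convexity of $t\mapsto t_+^2$ and (14) give

$$Y_{k+1}-Y_k\ge-2\rho Y_k+2a\gamma\,\mathbb E[\bar u_+^kZ^k].$$

Multiplying by $\theta^k$ and summing, we find

$$4\rho U^2\le\sum_{k<K}\theta^k(Y_{k+1}-Y_k)\le\theta^{K-1}Y_K+2\rho U^2.$$

Hence $Y_K\gtrsim(1-\rho)^{-K}$ for all $K\ge3/\rho$. Since $F$ is strongly convex, the expected gap grows exponentially. □

### D. Proof of Theorem 4

Normalize $L=5$. The problem $f_{ij}=Lx^2/2$ with $\bar x^0=1$ has $\mathcal R_\infty\ge\max\{L/2,1/(4\alpha)\}$, and $\mathcal R_\infty=\infty$ if $\alpha L\ge2$. We may therefore assume $a_\star\le\gamma^6$ and $\gamma^{-4}a_\star\le\alpha\le1$.

Put $a=\min\{\alpha,\gamma^2\}$. It suffices to give an example for step-size $a$, because scaling it by $a/\alpha$ loses at most a factor $\gamma^2$. Since $a\ge\gamma^{-4}a_\star$ and $a_\star^2m\mu(a_\star)=1$, we have $am\ge\gamma^{-4}$ and $am\mu(a)\ge1/a_\star$.

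Take $\bar x^0=0$ and

$$f_{ij}(u,v)=2(u-1)^2+\tfrac14v^2+\tfrac18v|v|+\sigma_juv.$$

These components are convex and $5$-smooth. Each $f_i=F$ is $\frac14$-strongly convex with minimizer $x^*=(1,0)$.

Let $\theta=1$ and $K=\lceil\gamma^2m\rceil$, so $aK\ge\gamma^{-2}$. By (11), $\|\chi\|\lesssim\gamma\|x\|$ and $\|\xi\|\lesssim\|x\|\le\sqrt K+\|x-x^*\|$. Lemma 1, applied after translation to $f_i/5$ with step-size $5a$, gives

$$\|x-x^*\|^2\lesssim1/a+a\|\xi\|^2.$$

It follows that $\|x-x^*\|\lesssim\gamma\sqrt K$, and hence $\|\xi^v-\varsigma\|\lesssim\gamma\sqrt K$.

By transitivity, $\kappa_i=\kappa$. Since also $t_0\le\gamma^2K$, condition (8) holds with $\omega^k=1$ for $k\ge0$. Lemma 4 shows that $A_k=\frac1n\sum_i\mathbb E|v_i^k|$ satisfies $\sum_{k<K}A_k\gtrsim\sqrt\gamma\kappa K$.

The bias $b_k=-\mathbb E\bar v^k$ obeys

$$b_{k+1}=(1-\tfrac a2)b_k+\tfrac a4A_k,\qquad b_0=0.$$

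Since $aK\ge1$, we get $\sum_{k\le2K}b_k\gtrsim\sqrt\gamma\kappa K$. Finally, $F-F^*\ge v^2/8$, so Jensen's inequality and Cauchy–Schwarz give

$$\mathcal R_\infty\ge\tfrac18\sum_{k\le2K}b_k^2\gtrsim\gamma\kappa^2K\ge\gamma^3am\mu(a)\ge\gamma^3/a_\star.\qquad\square$$

## VI. Conclusions

The sample size and the network do interact in the step-size of **GT-SAGA**. Resonance fixes the topology-independent step-size at $\Theta(m^{-4/7}/L)$. On a given network with enough local data, noise-induced drift fixes it at $\Theta(a_\star/L)$.

The lower bounds concern this algorithm with a constant step-size, and divergence is proved in expectation. We have not determined the threshold for directed networks, or for every individual network when $m$ is below the range of Theorem 3.
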